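# Exact Inference on Label Relation Graphs beyond Pivoting and Junction Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact inference on Hierarchy and Exclusion (HEX) graphs rests on two devices: pivoting on a label, and dynamic programming over a junction tree. We ask whether the best combination of the two is always close to the best sum-product computation, and show that it is not. For every sufficiently large $n$ we construct a HEX graph on $n$ labels whose partition function is a sum-product formula of size $O(n)$. On the same graph, any method built from pivoting, splitting into components and caching needs $2^{(\log n)^{\Omega(\log\log n)}}$ steps. This includes the HEX inference algorithm with any junction tree. The example refutes the suggestion of Bergougnoux, Korhonen and Razgon that polynomial-size tropical circuits force polylogarithmic neighbor-depth. It also shows that decision-DNNF does not simulate d-DNNF quasi-polynomially, even on monotone 2-CNFs.

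**Keywords:** Label Relation Graphs, Exact Inference, Lower Bounds

## 1 Introduction

A classifier that respects relations between labels must normalize over all legal label combinations. For HEX graphs, Deng et al. [8] do this exactly. They list the legal states of each junction tree clique by recursive pivoting, and pass messages over those states only. The operations are recorded offline and replayed for each image. The cost of inference is therefore the length of a fixed sequence of sums and products.

How much shorter can that sequence be? Some gains are easy. A complete bipartite exclusion graph has no cheap junction tree, yet it falls apart once one label is switched on. The natural repair is to interleave the two devices: pivot anywhere, solve disconnected pieces separately, and cache every subproblem. We call such a computation a *pivot program*.

There are reasons to expect pivot programs to be nearly optimal. On exclusion graphs of bounded degree, junction trees are already within a polynomial of every sum-product circuit [10]. For general graphs, Bergougnoux, Korhonen and Razgon [4, Sec. 6] consider it plausible that polynomial-size tropical circuits imply polylogarithmic neighbor-depth. Pivoting would then need only quasi-polynomial time whenever some sum-product sequence has polynomial length.

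Our main contribution is a counterexample. We first design a switching network that has a small cut under every setting of its switches, but in which a search for a cut can be forced to set many switches on a prescribed side. We then convert it into an exclusion graph $G_k$. For large $k$, this graph has a formula of size $2^{2^{9k}}$ and no pivot program smaller than $2^{2^{k^2-2k}}$. Padding with unrelated labels gives the bounds in the abstract. Both bounds are unconditional.

## 2 Related Work

Inference on general HEX graphs is #P-hard [11]. Unconditional lower bounds are known for circuits representing the independent sets of a graph [5, 1, 10]. They identify graphs that are hard for all sum-product circuits, whereas we need a graph that is easy for some of them.

Junction trees with few legal states per clique are studied through the tree-independence number [16, 6]. Razgon [13] characterizes the cost of pivoting in a fixed order up to a quasi-polynomial. The closest work is [4], which introduces neighbor-depth to measure pivoting and splitting without a cache. It proves that neighbor-depth is polylogarithmic on graphs of bounded sim-width, and raises the question answered here.

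With a cache, pivot programs correspond to decision-DNNFs, the traces of search-based model counters [9]. Beame et al. [2] separate these exponentially from deterministic DNNFs (d-DNNFs). Their function uses a global parity condition and is not a 2-CNF, so it does not describe the states of a HEX graph.

Several of our tools are borrowed. They are contact networks [14], adversary games against a player with limited memory [12], XOR substitution with random restrictions [3], and random independent sets that hit all large separators [10]. The upper bound applies recursive conditioning [7] after adding defined variables [15]. To our knowledge, the networks and their conversion into graphs are new.

## 3 Approach

### 3.1 Inference Models

We begin with the two kinds of computation being compared. All proofs appear in the supplemental material, and logarithms are binary.

A hierarchy edge forbids a child to be on while its parent is off. An exclusion edge forbids both its ends to be on. With $S_G$ the set of legal states, the partition function is

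$$Z_G=\sum_{y\in S_G}\ \prod_{v\in V}\theta_{v,y_v}.$$

The model of [8] takes $\theta_{v,1}=e^{f_v}$ and $\theta_{v,0}=1$. Observing a label sets one of its two inputs to zero.

**Definition 1.** *A sum-product formula for $G$ is an expression in the $\theta_{v,b}$, the constant 1, $+$ and $\times$ that equals $Z_G$ as a polynomial. Its size is its number of operations.*

Back-propagation through a formula gives all marginals with constant-factor overhead.

Until Section 4 our graphs have only exclusion edges, so legal states are independent sets. Write $N[v]$ for $v$ together with its neighbors, and $N(W)$ for the vertices outside $W$ that have a neighbor in $W$.

**Definition 2.** *A pivot program is a family $\mathcal P$ of subsets of $V$ that contains $V$, in which every nonempty $W\in\mathcal P$ has one of the following:*

- *a pivot: a label $v\in W$ with $W\setminus\{v\}\in\mathcal P$ and $W\setminus N[v]\in\mathcal P$;*
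- *a split: a partition of $W$ into two nonempty members of $\mathcal P$ with no edge between them.*

*Its size is $|\mathcal P|$.*

Each subproblem counts once, so caching is free. So is the choice of pivots. The recursion of the listing procedure [8, Alg. 1] is a pivot program, and the model also covers the full inference algorithm [8, Alg. 2].

**Lemma 1.** *If an exclusion graph on $n$ labels has a junction tree whose cliques have $T$ legal states in total, then it has a pivot program of size at most $(2n+1)T$.*

### 3.2 Selectors and Fuses

Fix $k\ge2$ and put $r=2^k$, $t=2r+1$ and $M=r^k=2^{k^2}$.

A *network* has nodes and two kinds of edges. A *link* always conducts. A *contact* is closed or open according to a Boolean variable. A *switch* has its own variable $x$ and three nodes, called root, main and signal. Its root–main contact is closed when $x=0$, and its root–signal contact is closed when $x=1$.

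Networks are assembled from *parts*. A switch is a part. Any other part has its own nodes and some disjoint child parts. Each terminal of a child is attached by a new link to one of the parent's own nodes, and we specify a child by listing these nodes. A *selector* has terminals (root, main, signal). A *fuse* has terminals (head, tail).

**Definition 3.** *The selector $S_0$ is a switch, and it is tripped if $x=1$. The fuse $F_0$ is a switch whose signal is the head and whose main is the tail.*

*The selector $S_{j+1}$ has own nodes $u_0,\dots,u_t$, $c_0,\dots,c_t$ and $p_i,q_i,d_i$ for $1\le i\le t$. Its terminals are $(c_0,c_t,u_0)$. Its $i$-th column consists of four copies of $S_j$,*

$$U_i=(p_i,d_i,u_{i-1}),\quad A_i=(p_i,q_i,u_{i-1}),\quad R_i=(u_i,c_i,q_i),\quad C_i=(c_{i-1},c_i,d_i),$$

*and a copy $D_i=(c_{i-1},d_i)$ of $F_j$. It is tripped if $A_i$ and $C_i$ are both tripped for some $i$.*

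*The fuse $F_{j+1}$ has own nodes $z_0,\dots,z_r$, $w_1,\dots,w_r$ and $e$. Its terminals are $(z_0,e)$. For $1\le i\le r$ it contains a copy $X_i=(z_{i-1},w_i,z_i)$ of $S_{j+1}$ and a copy $E_i=(w_i,e)$ of $F_j$.*

Informally, a selector consists of a $u$-line and a $c$-line. Current can get from the signal to the root only if some column allows a cheap cut across both lines. If no column does, the signal can be isolated by many cheap cuts and at most two expensive ones.

**Small cuts.** *Inspecting* a switch reveals its variable. Inspecting another part reveals which of its child selectors are tripped. A child may be inspected only after its parent. A *cut* is a node set $L$ such that no link or closed contact has exactly one end in $L$, and every uninspected part lies wholly inside or wholly outside $L$.

**Lemma 2.** *There is an adaptive procedure that, under every assignment, inspects at most $r16^j$ parts of $F_j$ and finds a cut separating head from tail.*

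**Expensive search.** Now suppose that only individual variables can be requested. Under a partial assignment, the contacts of an unassigned variable are neither open nor closed. A node set $L$ is *admissible* if every edge with exactly one end in $L$ is an open contact. Its *weight* is the number of assigned variables whose switch meets $L$.

**Lemma 3.** *There is a rule for answering requests in $F_j$ such that, after any sequence of requests, every admissible set containing the head but not the tail has weight at least $r^j$.*

At $j=k$ the two lemmas give $r^5$ and $r^k$. This difference is the source of our separation.

### 3.3 From Networks to Labels

In a graph, a link could be cut by pivoting on one label. We prevent this by replacing each link with many parallel fuses, recursively.

Let $\Phi$ be the part with two own nodes $g,g'$ and two copies of $F_k$, attached at $(g,g')$ and $(g',g)$. Let $\Gamma_0$ consist of two nodes $b,b'$ and one link $\ell_0$. Obtain $\Gamma_{d+1}$ from $\Gamma_d$ by replacing every link $vv'$ with a fresh copy of $\Phi$ and links $vg$ and $g'v'$. Put $h=3k$.

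**Definition 4.** *The exclusion graph $G_k$ is built in three steps.*

1. *Turn $\Gamma_h$ into a graph, called a sheet. Subdivide each link once. Represent each variable by two bits, $x=x'\oplus x''$. Replace a contact that is closed when $x=\xi$ by two paths of length 6, one for each pair $(\alpha,\beta)$ with $\alpha\oplus\beta=\xi$. On that path, mark inner vertex number $1+\alpha$ with the literal $x'=\alpha$, and inner vertex number $3+\beta$ with the literal $x''=\beta$.*
2. *Take $r^h=M^3$ disjoint sheets, indexed by $\sigma\in[r]^h$. For a link $\ell$ of $\Gamma_d$ with $d<h$, and $\pi\in[r]^d$, all sheets whose index starts with $\pi$ use the same variables in the copy of $\Phi$ that replaces $\ell$. Call this shared copy $\Phi(\ell,\pi)$. Different pairs $(\ell,\pi)$ use different variables.*
3. *Join every two vertices that are marked with opposite literals.*

We call the edges present before step 3 *sheet edges*. Each vertex has at most $r+1$ of them. The graph is bipartite: put all nodes on one side, and note that opposite literals occupy positions of opposite parity. Parts are nested at most $2k+2$ deep in $\Phi$ and have $O(r)$ children each. Hence $\Phi$ has size $2^{O(k^2)}$, and $G_k$ has $2^{O(k^3)}$ labels.

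**Efficient inference.** A formula can sum over whether a selector is tripped, and enforce that condition inside the summands. It can therefore use the small cuts of Lemma 2.

**Theorem 1.** *For all sufficiently large $k$, $G_k$ has a sum-product formula of size at most $2^{2^{9k}}$.*

**Cost of pivoting.** A pivot program must either cut many sheets separately or break a fuse. In the second case, Lemma 3 leaves many assigned switches in the remaining subproblem. In both cases that subproblem is compatible with few states, so many subproblems are needed.

**Theorem 2.** *For all sufficiently large $k$, every pivot program for $G_k$ has size at least $2^{2^{k^2-2k}}$.*

## 4 Implications

We now pad $G_k$ with isolated labels and state the gap in terms of the number of labels.

**Theorem 3.** *For every sufficiently large $n$ there is a bipartite exclusion graph $G$ on $n$ labels that has a sum-product formula of size $O(n)$, and for which every pivot program has size at least $2^{(\log n)^{(\log\log n)/100}}$. Moreover:*

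1. *With any junction tree, the algorithm of [8] lists $2^{(\log n)^{\Omega(\log\log n)}}$ clique states on $G$. This bound and the $O(n)$ formula also hold for a HEX graph with only hierarchy edges.*
2. *Maximum weight independent set on $G$ has a $(\max,+)$ formula of size $O(n)$, while $G$ has neighbor-depth $(\log n)^{\Omega(\log\log n)}$.*
3. *The 2-CNF defining $S_G$, which is monotone after negating all variables, has a d-DNNF of size $O(n)$. Its decision-DNNFs have size $2^{(\log n)^{\Omega(\log\log n)}}$.*

## 5 Discussions and Conclusions

Our graphs are artificial and the bounds are asymptotic, so they make no prediction about WordNet. We also leave open the largest possible gap. In our construction a cheap cut doubles in cost at each level, because both lines must be cut. A design with additive growth might give a wider separation.

In summary, the inference algorithm for HEX graphs can be improved by more than any quasi-polynomial, without subtraction or approximation. Better pivots, junction trees and caching cannot achieve this improvement. Conditioning on quantities derived from the labels does.

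## Supplemental Material

### A Proof of Lemma 1

Root the junction tree. For a clique $c$, let $\Sigma_c$ be its intersection with its parent, which is empty at the root. Let $V_c$ be the labels that occur in the subtree of $c$ but not in $\Sigma_c$. For each independent $I\subseteq\Sigma_c$, put $W(c,I)=V_c\setminus N(I)$.

Starting from $W(c,I)$, pivot on the surviving labels of $c\setminus\Sigma_c$ in a fixed order. Each resulting set is determined by $c$, the position in that order, and the independent set $I'\subseteq c$ switched on so far, including $I$. This gives at most $(n+1)T$ sets.

When $c$ is exhausted, what remains is the union of the sets $W(c',I'\cap\Sigma_{c'})$ over the children $c'$ of $c$. These are disjoint and pairwise nonadjacent. Splitting off the nonempty ones in turn adds at most $nT$ sets overall. ∎

### B Proof of Lemma 2

Put $g_j=r16^j$. We prove the lemma together with two statements about $S_j$:

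- If it is tripped, $3^j$ inspections separate main from the other two terminals.
- If it is not, $g_j$ inspections separate signal from the other two terminals.

For $j=0$, inspect the switch. For a larger part, inspect it and specify $L$ on its own nodes. A child whose attachment nodes all lie on one side goes wholly on that side. Every other child is *divided* and is cut recursively, complementing its cut if necessary.

*Tripped $S_{j+1}$.* Take the first $i$ with $A_i$ and $C_i$ tripped, and let

$$L=\{q_i\}\cup\{u_l,c_l:l\ge i\}\cup\{p_l,q_l,d_l:l>i\}.$$

Only $A_i$ and $C_i$ are divided, each at its main. The cost is at most $1+2\cdot3^j\le3^{j+1}$.

*Untripped $S_{j+1}$.* Let $i$ be the first column in which $U_i$ or $R_i$ is untripped, or $i=t+1$ if there is none. Start with $L=\{u_l,p_l,q_l:l<i\}$, which contains $u_0$. In a column $l<i$ this divides only $U_l$ and $R_l$. Both are tripped and are divided at their mains. If $i\le t$, there are three cases.

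- $U_i$ is tripped, so $R_i$ is not. Add $p_i,q_i$. This divides $U_i$ at its main and $R_i$ at its signal.
- Neither $U_i$ nor $A_i$ is tripped. Add nothing. Both are divided at their signals.
- $U_i$ is untripped and $A_i$ is tripped. Then $C_i$ is untripped, because the parent is. Add $p_i,d_i$. This divides $A_i$ at its main, $C_i$ at its signal, and the fuse $D_i$.

No $c_l$ lies in $L$. The cost is at most $1+2t3^j+2g_j$.

*Fuse $F_{j+1}$.* Let $X_i$ be the first untripped selector, or $i=r+1$ if there is none. Let $L=\{z_l:l<i\}$, together with $w_i$ if $i\le r$. This divides each earlier $X_l$ at its main. If $i\le r$, it also divides $X_i$ at its signal, and the fuse $E_i$. The cost is at most

$$1+r3^{j+1}+(1+2t3^j+2g_j)+g_j\le 11r3^j+3g_j\le g_{j+1}.$$

This also bounds the cost for the untripped selector. ∎

### C Proof of Lemma 3

Call two nodes *joined* if every admissible set contains both or neither. We construct rules for fuses and selectors together, by induction on $j$.

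A selector starts *free* and stays free until it receives a command. The commands *pass* and *trip* may be given at any time while it is free. A free selector may also *stall* on a request. It must then receive *pass*, *trip* or *hold* before it answers. Between requests we maintain three properties.

- **(P1)** While the selector is free, its three terminals are joined.
- **(P2)** After *pass*, root and main are joined. After *trip*, root and signal are joined.
- **(P3)** Suppose $S_j$ has stalled and $L$ is admissible. If the command was *pass* or *trip* and $L$ contains all three terminals, then $L$ has weight at least $r^j$. If the command was *hold*, it suffices that $L$ contains the root.

*Base.* A free $S_0$ stalls when its variable is requested. It answers 1 after *trip* and 0 after any other command. All three properties hold. The fuse $F_0$ answers arbitrarily, since its terminals can be separated only after its variable is assigned.

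*Selector $S_{j+1}$.* Requests are forwarded to the children, and each $D_i$ follows the rule for $F_j$. A column is free until its four selectors receive commands, all at once, in one of these patterns:

| Pattern | $U_i$ | $A_i$ | $R_i$ | $C_i$ | Groups joined by (P2) |
|---|---|---|---|---|---|
| straight | trip | pass | trip | pass | $\{u_{i-1},p_i,q_i,u_i\}$, $\{c_{i-1},c_i\}$ |
| turn | pass | trip | pass | trip | $\{u_{i-1},p_i,d_i,c_{i-1}\}$, $\{u_i,c_i\}$ |
| tap | pass | pass | pass | pass | $\{c_{i-1},c_i,u_i\}$, $\{p_i,q_i,d_i\}$ |

When a child stalls, make its column straight and call the column *spent*. The parent stalls when the $2r$-th column becomes spent. At that moment exactly one free column remains.

When the parent receives a command, choose a free column $i$ and make all other free columns straight. Column $i$ becomes straight for *pass*, and a turn for *trip*. For *hold*, it becomes a turn if at least $r$ spent columns precede it, and a tap otherwise.

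While the parent is free, every column is free or straight, and some column is free. A free column joins all the nodes to which it is attached, so (P1) holds. The table gives (P2).

For (P3), we first find $r$ spent columns $l$ with $u_{l-1},c_{l-1}\in L$.

- After *pass*, both lines lie in $L$.
- After *trip*, the lines before column $i$ are joined to $u_0$ and $c_0$, and both lines after it are joined to $c_t$.
- After *hold*, a turn joins both lines before column $i$ to the root, and a tap joins both lines after it to the root. The chosen side has at least $r$ spent columns.

Each such column is straight, so $p_l,q_l,u_l,c_l\in L$ as well. If $d_l\in L$, the child that stalled has all its terminals in $L$, and it contributes weight at least $r^j$ by (P3). If $d_l\notin L$, the fuse $D_l$ has its head in $L$ and its tail outside, and it contributes at least $r^j$. The total is at least $r^{j+1}$.

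*Fuse $F_{j+1}$.* Forward requests to the children, and give *hold* to any $X_i$ that stalls. Let $L$ be admissible with $z_0\in L$ and $e\notin L$.

If some $X_i$ has stalled, take the least such $i$. Its root lies in $L$ by (P1) for the earlier selectors, so (P3) gives weight at least $r^{j+1}$. Otherwise (P1) puts every $w_i$ in $L$, and each of the $r$ fuses $E_i$ contributes at least $r^j$. ∎

### D Proof of Theorem 1

**Auxiliary unknowns.** For each bit, order the vertices marked "bit $=1$". Introduce a *pointer* $\lambda$ whose value is the first of them that is on, or $\bot$ if none is. The bit's value is defined to be $[\lambda\ne\bot]$. Also introduce a Boolean *status* for each switch and each larger selector of each $\Phi(\ell,\pi)$. Labels, pointers and statuses are the *unknowns*. We impose these constraints:

- For each sheet edge, its ends are not both on.
- For each $v$ marked "bit $=1$", $v$ is on if $\lambda=v$, and off if $\lambda=\bot$ or $v$ precedes $\lambda$.
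- For each $v$ marked "bit $=0$", $v$ is off if $\lambda\ne\bot$.
- A switch's status is the XOR of its two bits.
- A larger selector's status is computed from its child selectors' statuses as in Definition 3.

The pointer constraints enforce the edges between opposite literals, so those edges need no constraints of their own. Each legal state extends to exactly one solution, and each solution restricts to a legal state. The number of unknowns is $\nu=2^{O(k^3)}$, and each has at most $\nu$ values.

**A game.** An adversary holds a solution, and a player *reads* unknowns, which fixes them. Reading a pointer also fixes to 0 all vertices marked with the false literal of its bit, as the constraints require. Two unfixed unknowns are adjacent if they share a constraint.

The *position* is initially the set of all unknowns. After each read, the adversary chooses a component of the unfixed unknowns inside the old position. The game ends when there is none.

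We claim that a strategy ending every game within $m$ reads gives a formula of size at most $(4\nu^2)^m$. For a position $C$, let $Z_C$ be the sum, over assignments to $C$ satisfying the constraints that involve $C$, of the product of the $\theta$'s of its labels. Induct on the number of remaining reads.

If the next unknown lies outside $C$, give it any value that extends the history to a solution. This changes neither $C$ nor $Z_C$.

If it lies in $C$, sum over all its values that extend the history to a solution. No term is lost, because the other components are satisfiable independently of $C$. Each summand is the product of the $\theta$'s of the newly fixed labels and the $Z_{C'}$ of the new components. There are at most $\nu$ summands with at most $\nu$ factors each, which proves the claim.

It now suffices to end the game in $O(k^2r^8)$ reads. The logarithm of the formula size is then $O(k^52^{8k})$, which is at most $2^{9k}$ for large $k$.

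**Severing a cable.** Let $\ell$ be a link of $\Gamma_d$ and $\pi\in[r]^d$. The *cable* $K(\ell,\pi)$ consists of all labels that arise from replacing $\ell$, in the sheets starting with $\pi$, together with their pointers and statuses. It excludes the copies of the two ends of $\ell$, and these are its only neighbors. It is *severed* if no path through its unfixed unknowns leads from a copy of one end to a copy of the other.

Any cable can be severed with $O(r^6)$ reads. If $d=h$, read its single vertex. Otherwise apply Lemma 2 to both fuses of $\Phi(\ell,\pi)$. Inspect a part by reading its status, if it has one, and the statuses of its child selectors. For a switch, also read its two pointers. This takes at most $2r^5$ inspections of $O(r)$ reads each.

Orient the two cuts so that together they separate $g$ from $g'$. This colors the nodes with two colors, and we extend the coloring to the unfixed unknowns.

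- Each end of $\ell$ takes the color of the node $g$ or $g'$ linked to it.
- Each cable of depth $d+1$ takes the common color of its ends.
- The unknowns of an uninspected part take that part's color.
- In an inspected switch, the paths of the closed contact take the common color of their ends. Each path of the open contact contains a fixed vertex, so its remaining pieces can be colored to agree with its ends.

The status constraint of an inspected part has no unfixed unknown. Hence adjacent unknowns have equal colors, and the cable is severed.

**Descending.** An *element* of $\Gamma_d$ is a switch, or a node that belongs to no switch. It has at most $r+1$ links. For $\pi\in[r]^d$, the *star* $(\varepsilon,\pi)$ consists of the labels of the element $\varepsilon$ in sheets starting with $\pi$, and the cables $K(\ell,\pi)$ of its links. It does not include the pointers or status of $\varepsilon$ itself.

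Severing $K(\ell_0,\emptyset)$ confines the position to the star of $b$ or of $b'$. Suppose the position lies in a star $(\varepsilon,\pi)$ of depth $d<h$. We confine it to a star of depth $d+1$.

Let $Q$ be the set of unknowns in the current position that lie in no cable of depth $d+1$. To *sever a link* $\ell'$ of $\Gamma_{d+1}$, sever the $r$ cables $K(\ell',\pi\rho)$ for $\rho\in[r]$. Cables of equal depth are pairwise nonadjacent. So a path between members of $Q$ can use them only to return to the same node or to cross an unsevered link.

First sever the links of $\Gamma_{d+1}$ at $\varepsilon$. Then $Q$ belongs to $\varepsilon$ or to a single $\Phi(\ell,\pi)$. Whenever $Q$ belongs to a part $X$, inspect $X$.

- If $X$ is a switch, $Q$ now contains only labels of that element.
- Otherwise, also sever the $O(r)$ links attaching the children of $X$. Then $Q$ belongs to one own node of $X$ or to one child.

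After at most $2k+2$ rounds, $Q$ is empty or consists of labels of one element $\varepsilon'$. If $Q$ is empty, the position lies in one cable of depth $d+1$, and hence in a star of that depth. Otherwise it lies in the union of the stars $(\varepsilon',\pi\rho)$ over $\rho\in[r]$. These are pairwise nonadjacent, so it lies in one of them.

A stage costs $O(k\cdot r\cdot r\cdot r^6)$ reads, and there are $3k$ stages. A star of depth $h$ has $O(r)$ unknowns, and we read them all. The total is $O(k^2r^8)$. ∎

### E Proof of Theorem 2

Let $n=|V(G_k)|$ and $\gamma=1/(r+2)$. Suppose a pivot program satisfies

$$|\mathcal P|<\frac{e^{\gamma M/4}}{n+2}.$$

We derive a contradiction. This gives $\log|\mathcal P|\ge 2^{k^2-k-3}-O(k^3)$, which implies the theorem.

**Random choices.** Order the vertices uniformly at random. Let $J$ contain each vertex that precedes all its neighbors along sheet edges. A vertex belongs to $J$ with probability at least $\gamma$. These events are mutually independent for vertices with disjoint closed sheet neighborhoods. That applies to vertices in different sheets, and to marked vertices of different variables.

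Independently, for every variable, choose one of its two bits at random and *preset* it to a random value.

A variable is *visible* from $W$ if one of its marked vertices lies in $N(W)$. A *class* is either the set of unmarked vertices or the set of vertices marked with a given literal. We want two properties for each $W\in\mathcal P$.

- **(B1)** If at least $M$ variables are visible, then $N(W)\cap J$ contains a vertex whose literal is preset to true.
- **(B2)** If a class meets $N(W)$ in at least $M$ sheets, then it meets $N(W)\cap J$.

For one $W$, the probability that either fails is at most

$$(1-\gamma/4)^M+(n+1)(1-\gamma)^M\le(n+2)e^{-\gamma M/4}.$$

We can therefore fix choices for which both hold throughout $\mathcal P$.

**A walk through the program.** Run the rule of Lemma 3 separately on both fuses of every $\Phi(\ell,\pi)$. To *assign* a variable, request its value and set its remaining bit so that the XOR equals that value. Call a vertex *active* if it lies in $J$ and is either unmarked or marked with a true literal. Active vertices are pairwise nonadjacent. Let $b_\sigma$ be the copy of $b$ in sheet $\sigma$.

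Start at $W=V$, and repeat the following while $W$ is nonempty.

- At a pivot $v$, first assign its variable if it has an unassigned one. Move to $W\setminus N[v]$ if $v$ is active, and to $W\setminus\{v\}$ otherwise.
- At a split, move to a side that contains at least half of the vertices $b_\sigma$ in $W$.

After each move, assign every unassigned variable that has a marked vertex outside $W$. Thus a variable is assigned exactly when it has a marked vertex outside $W$.

*No vertex of $N(W)$ is active.* A vertex discarded at a split has no neighbor in any later $W$. The same holds for an active pivot. Every other discarded vertex was an inactive pivot or a neighbor of an active pivot, and neither kind can become active later.

By (B1), **fewer than $M$ variables are visible** at every point of the walk.

Call a sheet *clean* if all its vertices in $N(W)$ are marked with false literals. Any other sheet has a vertex in $N(W)$ that is unmarked or carries a true literal of a visible variable. There are at most $2M+1$ such classes, and by (B2) each meets $N(W)$ in fewer than $M$ sheets. So fewer than $3M^2$ sheets are not clean.

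**Clean sheets.** In (a)–(c), nodes are identified with their copies in a clean sheet $\sigma$.

*(a) A contact with exactly one end in $W$ is open.* Each of its two paths contains a vertex of $N(W)$, which carries a false literal. So its variable is assigned. If the contact were closed, one of its paths would carry only true literals.

*(b) An assigned variable whose switch has a node in $W$ is visible.* Take the switch's vertices in $\sigma$ together with all marked vertices of the variable. This set is connected, because all four literals occur in $\sigma$. It meets $W$ and is not contained in $W$, so it meets $N(W)$. Since $\sigma$ is clean, it does so at a marked vertex.

*(c) For every $d$, the two ends of each link of $\Gamma_d$ are both in $W$ or both outside.* We use downward induction on $d$. For $d=h$, the link is a path of unmarked vertices, and none of them lies in $N(W)$.

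Let $d<h$, and suppose the ends of a link disagree. By induction, $g$ and $g'$ disagree in the copy of $\Phi$ that replaces it. One of its two fuses therefore has its head in $W$ and its tail outside. The nodes of this fuse that lie in $W$ form an admissible set, by induction and (a). Lemma 3 and (b) now give $M$ visible variables, a contradiction.

*(d) If $b_\sigma\in W$ for one clean sheet, then this holds for every clean sheet.* Consider the fuse of $\Phi(\ell_0,\emptyset)$ whose head is on the side of $b$. Its variables are shared by all sheets. Let $L$ be the set of its nodes reachable from the head through its links and closed contacts. By (a) and (c), in each clean sheet the set $L\cup\{b\}$ lies wholly inside or wholly outside $W$. In $\sigma$ it lies inside.

The tail is not in $L$, by Lemma 2 applied to any completion of the assignment. If every switch meeting $L$ were assigned, then $L$ would be admissible, and Lemma 3 and (b) would give $M$ visible variables. So some unassigned switch meets $L$. All its marked vertices lie in $W$. In any clean sheet this switch therefore avoids $N(W)$, and, being connected, lies in $W$. Hence so does that sheet's copy of $b$.

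**Conclusion.** Initially $W$ contains $b_\sigma$ for every clean sheet. Suppose this holds before a move, so that $W$ contains at least $M^3-3M^2$ such vertices. A pivot removes at most one of them, and a split keeps at least half. Since $M\ge16$, at least $(M^3-3M^2)/2\ge3M^2$ remain. One of them lies in a sheet that is clean after the move, so (d) restores the property.

Thus $W$ never becomes empty, although every move makes it smaller. This is the required contradiction. ∎

### F Proof of Theorem 3

Let $k=\lfloor(\log\log n)/9\rfloor$, and add isolated labels to $G_k$ until there are $n$. The formula of Theorem 1 has size at most $n$. Each added label contributes one factor $\theta_{v,0}+\theta_{v,1}$, so the total size is $O(n)$.

Intersecting the members of a pivot program for $G$ with $V(G_k)$ gives a pivot program for $G_k$. Indeed, for each nonempty intersection, choose a smallest member that yields it. By minimality, its pivot lies in $V(G_k)$, or both sides of its split meet $V(G_k)$. Theorem 2 therefore applies, and $k^2-2k\ge(\log\log n)^2/100$ for large $n$.

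*Item 1.* An exclusion graph has no redundant edges, so the sparsification and densification steps of [8] leave it unchanged. Lemma 1 gives the bound.

For the hierarchy version, direct every edge from one side of the bipartition to the other. Complementing the parent labels turns each hierarchy constraint into the original exclusion constraint. There is no directed path of length two, so again no edge is redundant. The junction trees and their state counts are unchanged. The formula only needs $\theta_{v,0}$ and $\theta_{v,1}$ exchanged at each parent.

*Item 2.* In the formula, replace $(+,\times)$ by $(\max,+)$, replace $\theta_{v,1}$ by the weight of $v$, and replace $\theta_{v,0}$ and the constant 1 by 0. The result computes the maximum weight of an independent set.

By [4, Theorem 5], an $n$-vertex graph of neighbor-depth $D$ has a branching tree with $n^{O(D)}$ nodes, each internal node being a pivot or a split. The vertex sets at its nodes form a pivot program. Hence $D=(\log n)^{\Omega(\log\log n)}$.

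*Item 3.* In the formula, read $\theta_{v,b}$ as the literal $y_v=b$, sums as ORs and products as ANDs. The factors of each product involve disjoint labels. The summands of each sum range over assignments to the same labels, and they share no assignment because every coefficient of $Z_G$ is 1. So the result is a d-DNNF.

A decision-DNNF is a circuit of constants, decision nodes, and ANDs over disjoint sets of variables. Take one with $s$ nodes that defines $S_G$. Replace unsatisfiable nodes by 0 and discard unreachable nodes.

By induction from the output, each satisfiable node forces some labels off and requires independence on a set $W$ of other labels, where $G[W]$ has no isolated vertex. The node's function determines $W$. There are three cases.

- A decision on $v\in W$ leads to $W\setminus\{v\}$ and $W\setminus N[v]$, with isolated vertices removed.
- Any other decision preserves $W$ at its satisfiable children.
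- An AND partitions $W$ into nonadjacent sets, because the constraint of an edge cannot be factored across disjoint variable sets.

Splitting off isolated vertices and pivoting them away needs $O(n)$ further sets per node, as does splitting an AND one piece at a time. We obtain a pivot program of size $O(ns)$, and the bound follows. ∎
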